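# Feedback-Controlled Federated ADMM Converges to Second-Order Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study FedBack, the federated ADMM of Cummins, Er and Muehlebach in which an integral controller decides which clients take part in each round. Its existing convergence statement is asymptotic and of first order. We prove that, for analytic coercive losses and almost every initial state, the whole sequence of iterates converges to a second-order stationary point. This holds for every controller gain and all positive target rates, although the schedule depends discontinuously on the iterates. The main step is to show that the controller can generate only few schedules near an equilibrium. We also prove first-order convergence without coercivity or bounded gradients whenever the penalty exceeds twice the smoothness constant, and show that this threshold is exact. Finally, we obtain a complexity bound that, for a suitable tuning, is optimal among deterministic incremental methods.

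**Keywords:** Federated Learning, ADMM, Event-Triggered Participation, Saddle Avoidance, Complexity

## 1. Introduction

Federated learning trains a model on data held by many clients (McMahan et al., 2017). Communication is expensive, so only some clients take part in each round, and they are usually drawn at random. Cummins et al. (2024) replace this sampling by feedback. Their algorithm, FedBack, contacts a client when its last message is far from the server model. An integral controller adjusts the threshold so that each client meets a prescribed participation rate.

Their main theorem states that, for coercive losses and a large enough penalty, the iterates are bounded, the objective values converge, the gradient vanishes and accumulation points are stationary. It gives no rate, no convergence of the iterates and no protection against saddle points. Its proof refers to Zhou and Li (2023). That work assumes a uniform bound on the time between participations, whereas Cummins et al. verify only that each client participates infinitely often. It also orders the primal and dual updates differently, which changes the iteration under partial participation. The analysis below is independent of both papers.

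First-order guarantees are known for several related methods. Hong et al. (2016) treat nonconvex consensus ADMM with essentially cyclic or random updates. For losses with $r$-Lipschitz gradients, Zhou and Li (2023) require a penalty $\rho\ge3r$ and bound the squared gradient by $O(s_0^2/T)$ if every client appears in each block of $s_0$ rounds. Tran-Dinh et al. (2021) obtain an $O(1/T)$ rate in expectation under random sampling. Er et al. (2024) obtain an $O(1/T)$ rate for event-based ADMM with thresholds that decay on a prescribed schedule. For full participation, Themelis and Patrinos (2020) give tight step-size ranges.

Second-order guarantees usually rest on a stable manifold theorem. They cover a fixed iteration map, as in gradient descent, cyclic coordinate descent and variants of ADMM (Lee et al., 2019; Hong et al., 2018; Li et al., 2026). They also cover maps that follow a prescribed sequence (Muşat and Boumal, 2026) or are drawn independently of the iterates (Chen et al., 2025). Muşat and Boumal (2025) treat a line search whose step size eventually stops changing. In FedBack the state selects the map, and the switching need never stop. There are uncountably many schedules, so a null set of bad initial states for each schedule is not enough. Indeed, with another simple trigger the same ADMM converges to a local maximum from an open set (Example 3). We know of no earlier saddle avoidance result for event-triggered participation.

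This article makes three contributions.

i) For analytic coercive losses, FedBack converges to a second-order stationary point from almost every initial state. The same holds almost surely from every initial state if the local solves carry arbitrarily small random errors (Theorem 8).

ii) First-order convergence holds for $\rho>2r$ as soon as the average loss is bounded below (Theorem 3). It can fail for every $\rho\le2r$ (Example 1).

iii) We bound the number of rounds with a large gradient explicitly. With a common target rate $p$ and a suitable tuning, FedBack finds an $\epsilon$-stationary point in $O(r\Delta/(p\epsilon^2))$ rounds, where $\Delta$ is the initial gap. This is linear in the mean waiting time $1/p$. The total number of gradient evaluations matches the deterministic lower bound (Corollary 4).

Sections 2 and 3 describe the problem and the closed loop. Section 4 contains the analysis, Section 5 gives counterexamples, and Section 6 concludes. The lemmas are proved in Appendix A.

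## 2. Problem Statement

The goal is to minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$, where $f_i$ is the loss of client $i$. Throughout, $|\cdot|$ is the Euclidean norm.

**Assumption 1.** Each $\nabla f_i$ is $r$-Lipschitz with $r>0$, and $f_{\inf}:=\inf f>-\infty$.

Client $i$ stores a model $\theta_i^k$ and a scaled multiplier $\lambda_i^k$. Its message and the server model are
$$z_i^k=\theta_i^k+\lambda_i^k,\qquad \omega^k=\frac1N\sum_iz_i^k .$$
In round $k$, the clients in a set $I^k$ compute
$$\lambda_i^{k+1}=z_i^k-\omega^k,\qquad \nabla f_i(\theta_i^{k+1})+\rho\,(\theta_i^{k+1}-\omega^k+\lambda_i^{k+1})=\xi_i^k, \tag{2.1}$$
and the others keep their variables. The vector $\xi_i^k$ is the residual of the local proximal problem. For a participating client, the message changes by
$$q_i^k:=z_i^{k+1}-z_i^k=\theta_i^{k+1}-\omega^k .$$

**Assumption 2.** The penalty satisfies $\rho>2r$. With $c:=\frac{\rho-2r}{2(\rho+r)}\in(0,\frac12)$, the residuals of participating clients satisfy
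$$|\xi_i^k|\le\varepsilon_k+\frac{c\rho}{8}|q_i^k|,\qquad\sum_k\varepsilon_k^2<\infty .$$

Cummins et al. ask only for $\varepsilon_k\to0$. Example 2 shows that this is not sufficient for their conclusions.

The augmented Lagrangian is
$$\mathcal L=\sum_i\Big(f_i(\theta_i)+\rho\langle\lambda_i,\theta_i-\omega\rangle+\frac\rho2|\theta_i-\omega|^2\Big).$$
Its stationary points are the solutions of
$$\theta_i-\omega=0,\qquad\nabla f_i(\theta_i)+\rho\lambda_i=0,\qquad\sum_i\lambda_i=0. \tag{2.2}$$
A point with $\nabla f(\omega)=0$ is *second-order stationary* if $\nabla^2f(\omega)\succeq0$, and a *strict saddle* otherwise. Strict saddles may be degenerate and need not be isolated.

## 3. Federated ADMM in Closed Loop

FedBack uses the trigger signal $a_i^k=|\omega^k-z_i^k|$. It sets $S_i^k=1$ if $a_i^k\ge\delta_i^k$ and $S_i^k=0$ otherwise, and selects $I^k=\{i:S_i^k=1\}$. The threshold and the load estimate follow
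$$\delta_i^{k+1}=\delta_i^k+K(L_i^k-p_i),\qquad L_i^{k+1}=(1-\alpha)L_i^k+\alpha S_i^k. \tag{3.1}$$
Here $K>0$, $\alpha\in(0,1)$ and $L_i^0\in[0,1]$. The target rate $p_i\in(0,1]$ is called $\bar L_i$ by Cummins et al. They start from a common model with $\lambda_i^0=0$ and $\delta_i^0=0$, which we call the *standard initialization*. We allow any initial state. Put
$$p=\min_ip_i,\qquad P=\frac1N\sum_ip_i,\qquad H=\frac1N\sum_i\frac1{p_i},\qquad \tau_i=\Big\lfloor\frac6{\alpha p_i}\Big\rfloor,\qquad\tau=\max_i\tau_i .$$

Our Lyapunov function depends only on $z=(z_1,\dots,z_N)$. Let $h_i=\frac12|\cdot|^2-f_i/\rho$. This function is $\frac12$-strongly convex and has a $(1+r/\rho)$-Lipschitz gradient. Its convex conjugate $\psi_i$ is therefore $(1+r/\rho)^{-1}$-strongly convex, and $\nabla\psi_i=(\nabla h_i)^{-1}$ is $2$-Lipschitz. With $\omega=\frac1N\sum_iz_i$, define
$$V(z)=\frac\rho N\sum_i\psi_i(z_i)-\frac\rho2|\omega|^2,\qquad g_i(z)=\nabla\psi_i(z_i)-\omega=\frac N\rho\nabla_{z_i}V(z).$$
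This is the dual, in the sense of Toland (1979), of a difference-of-convex form of the consensus problem. Latafat et al. (2022) use a related envelope function for incremental gradient methods. The function $V$ suits FedBack because (2.1) is equivalent to $\nabla h_i(\theta_i^{k+1})=z_i^k+2q_i^k-\xi_i^k/\rho$, that is,
$$\nabla\psi_i\big(z_i^k+2q_i^k-\xi_i^k/\rho\big)=\omega^k+q_i^k. \tag{3.2}$$

## 4. Theoretical Analysis

We first show that the optimizer and the controller both settle. We then derive the first-order guarantees and finally exclude strict saddles.

### 4.1 Stability of the Closed Loop

Let $s_i^k=|q_i^k|+|\xi_i^k|/\rho$ for $i\in I^k$, and $s_i^k=0$ otherwise. Write $\bar s^k=\frac1N\sum_is_i^k$ and $D_k=\frac1N\sum_i(s_i^k)^2$.

**Lemma 1 (Descent).** *Let the $\nabla f_i$ be $r$-Lipschitz and let Assumption 2 hold. For every $z$,*
$$0\le V(z)-f(\omega)\le\frac{3\rho}{4N}\sum_i|g_i(z)|^2,\qquad|\nabla f(\omega)|\le\frac{3\rho}{2N}\sum_i|g_i(z)|. \tag{4.1}$$
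*For any choice of the sets $I^k$,*
$$\rho^2D_k\le\frac{4\rho}c\big(V(z^k)-V(z^{k+1})\big)+\frac{17}{c^2}\varepsilon_k^2. \tag{4.2}$$
*If $t$ is the first round at or after $k$ in which client $i$ participates, then*
$$|g_i(z^k)|\le5s_i^t+\sum_{j=k}^{t-1}\bar s^j. \tag{4.3}$$

The proof is in Appendix A.1. Under Assumption 1, summing (4.2) gives
$$\rho^2\sum_kD_k\le E:=\frac{4\rho}c\big(V(z^0)-f_{\inf}\big)+\frac{17}{c^2}\sum_k\varepsilon_k^2. \tag{4.4}$$

The controller is therefore driven by a disturbance of finite energy. To make this precise, set
$$u_i^k=\frac{\delta_i^k-a_i^k}K+\frac{L_i^k}\alpha,\qquad b_i^k=\frac{a_i^{k+1}-a_i^k}K .$$
Let $J_i=[-1,1+1/\alpha]$ if $p_i\le\frac12$, and $J_i=(-\infty,1+1/\alpha]$ otherwise. Call round $k$ *regular* if $u_i^k\in J_i$ and $|b_i^k|\le p_i/2$ for all $i$.

**Lemma 2 (Regular Participation).** *Under Assumptions 1 and 2, only finitely many rounds are irregular. If $|\delta_i^0-a_i^0|\le K$ for all $i$, their number is at most*
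$$B:=\frac{20NE}{\rho^2K^2p^2}.$$
*In any $n$ consecutive regular rounds, client $i$ participates at most $2p_in+4/\alpha$ times. It participates at least once if $n\ge\tau_i$.*

The proof is in Appendix A.2. The standard initialization has $\delta_i^0=a_i^0=0$, so the explicit bound applies to it.

### 4.2 Global Convergence and Complexity

**Theorem 3 (First-Order Convergence).** *Let Assumptions 1 and 2 hold.*

1. *The values $V(z^k)$ and $f(\omega^k)$ converge to a common limit $V_\infty$, the left-hand sides of (2.2) tend to zero, and $\sum_k|\nabla f(\omega^k)|^2<\infty$.*
2. *Let $|\delta_i^0-a_i^0|\le K$ for all $i$. For every $\epsilon>0$, the number of rounds with $|\nabla f(\omega^k)|>\epsilon$ is at most*
$$T_\epsilon:=\frac{1521\,H^2P\,E}{\alpha^2\epsilon^2}+\frac{6B}{\alpha p}.$$
*At most $2NPT_\epsilon+5N(B+1)/\alpha$ participation events precede the first round with $|\nabla f(\omega^k)|\le\epsilon$.*
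3. *If $f$ is coercive, the iterates are bounded and their accumulation points are stationary for $\mathcal L$. Both $\mathcal L$ and $\sum_if_i(\theta_i^k)$ converge to $NV_\infty$ along the iterates.*
4. *If $f$ is coercive, the $f_i$ are real analytic and $\varepsilon_k=O(k^{-2})$, then the whole sequence $(\omega^k,\theta^k,\lambda^k)$ converges.*

**Proof.** *Limits.* By (4.1) and (4.2), the sequence $V(z^k)+\frac{17}{4c\rho}\sum_{t\ge k}\varepsilon_t^2$ is nonincreasing and bounded below. Hence $V(z^k)$ converges. By (4.4), $s_i^k\to0$. By Lemma 2, every client eventually participates in any $\tau$ consecutive rounds. So $g_i(z^k)\to0$ by (4.3), and $f(\omega^k)\to V_\infty$ by (4.1).

For large $k$, let $t\in[k-\tau,k)$ be the last round before $k$ in which client $i$ participated. Then
$$\theta_i^k-\omega^k=q_i^t+\omega^t-\omega^k\to0,\qquad\nabla f_i(\theta_i^k)+\rho\lambda_i^k=\xi_i^t-\rho q_i^t\to0 .$$
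Also $\sum_i\lambda_i^k=\sum_i(\omega^k-\theta_i^k)\to0$. If $f$ is coercive, then $\omega^k$ is bounded, and these limits bound $\theta_i^k$ and $\lambda_i^k$. Statement 3 follows by continuity.

*Rate.* Call $k$ *good* if rounds $k,\dots,k+\tau-1$ are regular. Each irregular round spoils at most $\tau\le6/(\alpha p)$ indices. Let $\|\cdot\|$ be the $\ell^2$ norm of a sequence over the good indices, and let $D=\sum_kD_k$.

For good $k$, client $i$ first participates at some $t\in[k,k+\tau_i)$. By (4.3), $|g_i(z^k)|\le5\mu_i^k+\nu_i^k$, where $\mu_i^k=s_i^t$ and $\nu_i^k=\sum_{j=k}^{k+\tau_i-1}\bar s^j$. Each $t$ serves at most $\tau_i$ indices $k$, so
$$\|\mu_i\|^2\le\tau_i\sum_t(s_i^t)^2 .$$
By Lemma 2, the window $[k,k+\tau_i)$ contains at most $N(2P\tau_i+4/\alpha)$ participation events. The Cauchy–Schwarz inequality over these events gives
$$(\nu_i^k)^2\le(2P\tau_i+4/\alpha)\sum_{j=k}^{k+\tau_i-1}D_j,\qquad\text{so}\qquad\|\nu_i\|^2\le\tau_i(2P\tau_i+4/\alpha)D .$$
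Let $\bar\tau=\frac1N\sum_i\tau_i\le6H/\alpha$. The triangle and Cauchy–Schwarz inequalities, together with $HP\ge1$, yield
$$\Big\|\frac1N\sum_i|g_i(z^k)|\Big\|\le\Big(5\sqrt{\bar\tau}+\bar\tau\sqrt{2P}+2\sqrt{\bar\tau/\alpha}\Big)\sqrt D\le\frac{7\sqrt6+6\sqrt2}\alpha\,H\sqrt{PD}.$$
Since $7\sqrt6+6\sqrt2<26$, (4.1) and (4.4) give
$$\sum_{k\text{ good}}|\nabla f(\omega^k)|^2\le\frac{39^2H^2PE}{\alpha^2}.$$
This completes statement 1 and proves the bound $T_\epsilon$.

The first $\epsilon$-stationary round has index at most $T_\epsilon$. The rounds before it consist of at most $B$ irregular rounds and at most $B+1$ runs of regular rounds. By Lemma 2 they contain at most $NB+2NPT_\epsilon+4N(B+1)/\alpha$ events. This proves statement 2.

*Convergence of the iterates.* We adapt the usual finite-length argument (Attouch et al., 2013). The function $V$ is analytic by the analytic inverse function theorem. By the inequality of Łojasiewicz (1963), each point $z'$ has a neighborhood on which $|V-V(z')|^\vartheta\le C|\nabla V|$, for some $\vartheta\in[\frac12,1)$ and $C>0$. The accumulation points of $z^k$ form a compact set on which $V=V_\infty$. A finite cover therefore gives one pair $(\vartheta,C)$ with $|V(z^k)-V_\infty|^\vartheta\le C|\nabla V(z^k)|$ for all large $k$.

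Let all rounds from $k_0$ on be regular. Set $k_j=k_0+j\tau$ and
$$\sigma_j^2=\sum_{k_j\le t<k_{j+1}}D_t,\qquad R_j=\sum_{t\ge k_j}\varepsilon_t^2,\qquad U_j=V(z^{k_j})-V_\infty+\frac{17R_j}{4c\rho}.$$
Then $U_j-U_{j+1}\ge\frac{c\rho}4\sigma_j^2$ and $U_j\downarrow0$. If some $U_j$ vanishes, $z^k$ is eventually constant. Otherwise, (4.3) bounds $|\nabla V(z^{k_j})|$ by a constant times $\sigma_j$, so $U_j^\vartheta\le C'(\sigma_j+\sqrt{R_j})$ for large $j$. By concavity, there is $c'>0$ with
$$U_j^{1-\vartheta}-U_{j+1}^{1-\vartheta}\ge(1-\vartheta)\frac{U_j-U_{j+1}}{U_j^\vartheta}\ge\frac{c'\sigma_j^2}{\sigma_j+\sqrt{R_j}}\ge c'\big(\sigma_j-\sqrt{R_j}\big).$$
Since $\sqrt{R_j}=O(j^{-3/2})$, we get $\sum_j\sigma_j<\infty$. Hence $z^k$ converges. By statement 1, so do $\omega^k$, $\theta^k$ and $\lambda^k$. ∎

For the standard initialization,
$$V(z^0)=\frac1N\sum_i\max_\theta\Big(f_i(\theta)-\frac\rho2|\theta-\omega^0|^2\Big)\le f(\omega^0)+\frac1{2N(\rho-r)}\sum_i|\nabla f_i(\omega^0)|^2 .$$
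One initial gradient per client removes the last term.

**Corollary 4 (Optimal Complexity).** *Let Assumption 1 hold and fix $\alpha$. Take $\rho=3r$, $p_i=p$ and $K\ge\epsilon\sqrt N/(\rho p)$. Start from $\theta_i^0=\theta^0$, $\lambda_i^0=-\nabla f_i(\theta^0)/\rho$ and $\delta_i^0=a_i^0$, and let $\Delta=f(\theta^0)-f_{\inf}$. Let each local solve consist of five gradient steps of size $1/\rho$, started at $\omega^k$. Then FedBack reaches $|\nabla f(\omega^k)|\le\epsilon$ within $O(r\Delta/(p\epsilon^2))$ rounds and $O(N+Nr\Delta/\epsilon^2)$ gradient evaluations. The constants depend only on $\alpha$.*

**Proof.** A local gradient step is the map $\theta\mapsto\omega^k-\lambda_i^{k+1}-\nabla f_i(\theta)/\rho$, which is a $\frac13$-contraction. Let $R$ be the distance from $\omega^k$ to its fixed point. After five steps, $|\xi_i^k|\le\frac{4\rho}3\cdot\frac R{243}$ and $|q_i^k|\ge\frac{242}{243}R$. Since $c=\frac18$, Assumption 2 holds with $\varepsilon_k=0$.

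From $z_i^0=\nabla h_i(\theta^0)$ we get $V(z^0)=f(\theta^0)-\frac\rho2|\omega^0-\theta^0|^2$. Thus $E\le96r\Delta$ and $B\le20E/\epsilon^2$. Now apply statement 2 of Theorem 3. ∎

Emmenegger et al. (2021, Theorem 3.6) prove that every deterministic method that queries one $f_i$ at a time needs $\Omega(Nr\Delta/\epsilon^2)$ queries on some such problem of sufficiently high dimension. Corollary 4 is therefore optimal among deterministic methods for $\epsilon^2\le r\Delta$, uniformly in $p$. Randomized variance-reduced methods are not subject to this lower bound.

### 4.3 Convergence to Second-Order Stationary Points

We compare two exponential rates. Under a fixed schedule, the states that stay near a saddle for $n$ rounds form a set of exponentially small width. The number of schedules available to the controller grows at an arbitrarily small exponential rate.

Near an equilibrium, the trigger signal is close to a constant $a^*$. Dropping the client index and writing $x=(\delta-a^*)/K$, the controller (3.1) with target $p_i$ becomes
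$$x^{k+1}=x^k+L^k-p_i,\qquad L^{k+1}=(1-\alpha)L^k+\alpha S^k. \tag{4.5}$$
Call a binary word $(S^0,S^1,\dots)$ *$\eta$-admissible from $(x^0,L^0)$* if the corresponding solution of (4.5) has $x^k\le\eta$ whenever $S^k=1$ and $x^k\ge-\eta$ whenever $S^k=0$. This allows an arbitrary perturbation of size $K\eta$ in the trigger signal.

**Lemma 5 (Few Schedules).** *For every $\gamma>0$ there is $\eta>0$ with the following property. For each $X>0$ there is $C_X$ such that, for all $n$, at most $C_Xe^{\gamma n}$ words of length $n$ are $\eta$-admissible from some point of $[-X,X]\times[0,1]$.*

The proof is in Appendix A.3. It reduces the count to the branching from a single state, an idea from the entropy theory of piecewise affine maps (Buzzi, 2001). The lack of expansion in (4.5) does not suffice, since piecewise affine contractions of the plane can have positive entropy (Kruglikov and Rypdal, 2006). We use in addition that different admissible words from one state never lead to the same controller state.

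Next, let $\Phi_i=(\mathrm{id}+\nabla f_i/\rho)^{-1}$. One round is $z^{k+1}=\mathcal T_{I^k}(z^k,\xi^k)$, where
$$\mathcal T_I(z,\xi)_i=\begin{cases}z_i-\omega+\Phi_i(2\omega-z_i+\xi_i/\rho),&i\in I,\\ z_i,&i\notin I.\end{cases} \tag{4.6}$$
If $f_i\in C^2$, then $\Phi_i$ is a $C^1$ diffeomorphism. Call a schedule $(I^k)$ *covering* if every client appears in any $\tau$ consecutive rounds. The *lift* of a stationary point $\omega^*$ is $z^*=(\omega^*-\nabla f_i(\omega^*)/\rho)_i$. It is fixed by every $\mathcal T_I(\cdot,0)$.

**Lemma 6 (Uniform Expansion).** *Let Assumption 1 hold with $f_i\in C^2$ and $\rho>2r$, and let $z^*$ be the lift of a strict saddle. There are a unit vector $v$ and constants $\eta,\gamma,C>0$ with the following property. Let $z^k$ and $\tilde z^k$ follow (4.6) with the same covering schedule and the same residuals, where $|\xi_i^k|\le\eta$. Suppose that both stay within $\eta$ of $z^*$ for $k\le n$, where $n$ is a multiple of $\tau$. If $z^0-\tilde z^0$ is parallel to $v$, then $|z^0-\tilde z^0|\le Ce^{-\gamma n}$.*

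**Lemma 7 (Nonsingular Rounds).** *Let Assumption 1 hold with $\rho>2r$, and let each $f_i$ be real analytic and coercive. Then preimages of Lebesgue null sets under each $\mathcal T_I(\cdot,0)$ are null.*

The proofs are in Appendices A.4 and A.5. Coercivity of each $f_i$ is equivalent to the coercivity assumption of Cummins et al. We can now prove the main result.

**Theorem 8 (Second-Order Convergence).** *Let Assumptions 1 and 2 hold, and fix any $K>0$, $\alpha\in(0,1)$ and $p_i\in(0,1]$.*

**(a)** *Let each $f_i$ be real analytic and coercive, and let the local solves be exact. There is a Lebesgue null set $Z\subset\mathbb R^{Nd}$ such that, for all $z^0\notin Z$ and all initial controller states, the iterates converge and $\omega^\infty=\lim_k\omega^k$ satisfies*
$$\nabla f(\omega^\infty)=0,\qquad\nabla^2f(\omega^\infty)\succeq0 .$$

**(b)** *Let $f_i\in C^2$, and let the $\xi_i^k$ be independent random vectors with densities and $|\xi_i^k|\le\varepsilon_k$. From every initial state, including the standard one, $\omega^k$ converges to a strict saddle with probability zero. If moreover the $f_i$ are real analytic, $f$ is coercive and $\varepsilon_k=O(k^{-2})$, then $\omega^k$ converges almost surely to a second-order stationary point.*

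In case (b), a client realizes the residual by adding the term $-\langle\xi_i^k,\theta\rangle$ to its local objective. The tolerances $\varepsilon_k>0$ may decay arbitrarily fast.

**Proof.** *Step 1: trapped states form a null set.* Fix the lift $z^*$ of a strict saddle and take $v,\eta,\gamma,C$ from Lemma 6. Decrease $\eta$ so that Lemma 5 holds for every client with exponent $\gamma/(2N)$ and tolerance $\eta/K$. Lemma 6 remains valid.

Fix $X\in\mathbb N$ and a residual sequence $\xi$ with $|\xi_i^k|\le\eta$. Let $W_X(\xi)$ be the set of initial states for which there is an infinite schedule with three properties:

- the schedule is covering;
- the word of each client is $(\eta/K)$-admissible from a point of $[-X,X]\times[0,1]$;
- the solution of (4.6) satisfies $|z^k-z^*|\le\eta$ for all $k$.

These conditions are closed, and the schedules and initial controller states range over a compact space. Hence $\{(z,\xi):z\in W_X(\xi)\}$ is closed in the product topology, and so measurable.

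Let $n$ be a multiple of $\tau$. By Lemma 5, the schedules above have at most $C'e^{\gamma n/2}$ different prefixes of length $n$. Consider a line parallel to $v$. By Lemma 6, its points in $W_X(\xi)$ that use a given prefix lie in an interval of length $Ce^{-\gamma n}$. The line therefore meets $W_X(\xi)$ in a set of measure at most $CC'e^{-\gamma n/2}$. Letting $n\to\infty$ and applying Fubini's theorem shows that $W_X(\xi)$ is null.

*Step 2: convergence to a saddle implies trapping.* Step 1 assigns an open ball to the lift of each strict saddle. By the Lindelöf property, countably many of these balls cover all such lifts.

Suppose that $\omega^k$ converges to a strict saddle. By statement 1 of Theorem 3, $z^k$ converges to its lift. This lift lies in one of the chosen balls, say with center $z^*$ and radius $\eta$. From some round $k$ on, the state stays in that ball, all rounds are regular, and all residuals are at most $\eta$. The remaining schedule is covering by Lemma 2.

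Let $a_i^*=|\omega^*-z_i^*|$. Subtracting the mean is an orthogonal projection, so $|a_i^t-a_i^*|\le|z^t-z^*|\le\eta$ for $t\ge k$. The remaining word of client $i$ is thus $(\eta/K)$-admissible from $((\delta_i^k-a_i^*)/K,\,L_i^k)$. Consequently,
$$z^k\in W_X\big((\xi^t)_{t\ge k}\big)\quad\text{for some }X\in\mathbb N. \tag{4.7}$$
We may take $k$ so large that every client has already participated.

There are countably many choices of the ball, of $k$ and $X$, and of the prefix $I^0,\dots,I^{k-1}$. Fix one choice, and let $z^k$ now denote the state produced by this fixed prefix. It suffices to show that (4.7) is then a null event.

*Step 3: case (a).* The state $z^k$ is the image of $z^0$ under finitely many maps $\mathcal T_I(\cdot,0)$. By Step 1 and Lemma 7, (4.7) holds only for a null set of $z^0$. Let $Z$ be the union of these sets over all choices. It does not depend on the initial controller state. By Theorem 3, the iterates converge and $\nabla f(\omega^\infty)=0$. For $z^0\notin Z$, the limit is not a strict saddle.

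*Step 4: case (b).* Let $t_i$ be the last round of the prefix in which client $i$ participates. Order the clients by $t_i$, breaking ties arbitrarily. Condition on the residuals of the rounds before $t_i$, and on the residuals in round $t_i$ of the clients preceding $i$. This determines $z_j^k$ for every $j$ preceding $i$. By (4.6), $z_i^k$ is then a diffeomorphic image of $\xi_i^{t_i}$, so it has a conditional density. Hence $z^k$ has a density on $\mathbb R^{Nd}$.

Moreover, $z^k$ is independent of $(\xi^t)_{t\ge k}$. By Step 1 and Fubini's theorem, (4.7) has probability zero. The last claim follows from statement 4 of Theorem 3. ∎

In particular, suppose that every stationary point of $f$ is a local minimizer or a strict saddle. In the analytic cases of Theorem 8, FedBack then converges to a local minimizer, for almost every initial state in (a) and almost surely in (b).

## 5. Sharpness of the Assumptions

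All three examples have $d=1$.

**Example 1 (The penalty threshold is exact).** Let $0<\rho\le2r$, $N\ge2$, $p_1=p_2$ and $L_1^0=L_2^0$, with any $K$ and $\alpha$. Let $\varphi(\theta)=\theta-\theta^2/4$ on $[-2,2]$, continued as a $C^1$ function with $\varphi''=\frac12$ outside. Take
$$f_1(\theta)=\rho\varphi(\theta),\qquad f_2(\theta)=\rho\varphi(-\theta),\qquad f_i(\theta)=\rho\theta^2/4\quad(i\ge3).$$
These losses are coercive and their gradients are $\rho/2$-Lipschitz, hence $r$-Lipschitz. Use exact solves and the standard initialization at $0$.

By symmetry and induction, $\omega^k=0$, $z_2^k=-z_1^k$, and clients 1 and 2 are always selected together. They are selected infinitely often, since otherwise $L_1^k\to0$ and $\delta_1^k\to-\infty$, which would trigger them. The local equation is $\theta/2+1=-z_1$. Thus $z_1=0$ leads to $(\theta_1,z_1)=(-2,-2)$, and $z_1=-2$ leads to $(\theta_1,z_1)=(2,0)$. Hence $|\theta_1^k-\omega^k|=2$ for all $k\ge1$, and no accumulation point satisfies (2.2).

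Negative curvature limits the step size in the same way under full participation (Themelis and Patrinos, 2020). Theorem 3 shows that feedback-controlled participation needs no larger penalty.

The example also affects the condition $\rho\ge\max_i3n_ir_i/n$ printed in Cummins et al., where $r_i$ is the Lipschitz constant of $\nabla f_i$ and $n_i/n$ is the data fraction of client $i$. With equal fractions the example satisfies this condition, so the condition is insufficient for unweighted losses. If the weights are absorbed into the losses, as in Zhou and Li (2023), it reads $\rho\ge3r$.

**Example 2 (Vanishing tolerances are not enough).** Let $f_i(\theta)=\log(1+\theta^2)$ and $p_i=1$, with the standard initialization at $0$. Then $\delta_i^k\le0$, so all clients always participate. The sequence $\theta_i^k=\omega^k=\sqrt k$, $\lambda_i^k=0$ satisfies (2.1) with
$$\xi_i^k=f_i'(\sqrt{k+1})+\rho(\sqrt{k+1}-\sqrt k)=O(k^{-1/2}).$$
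It is unbounded although the losses are coercive. Theorem 3 allows $\varepsilon_k=O(k^{-a})$ for every $a>\frac12$, so this range of exponents is exact.

**Example 3 (Saddle avoidance depends on the trigger).** Let $N=2$ and $\rho=3r$, and use exact solves. Let $f_1=f_2$ be smooth and coercive, with $r$-Lipschitz gradient, and equal to $-r\theta^2/2$ near $0$. Near the origin, a selected client updates $z_i\leftarrow z_i/2+z_j$, where $j$ is the other client.

Replace the controller by the rule that selects $i$ if and only if $2|z_i|\ge|z_j|$. Suppose that $z_1z_2\le0$.

- If only $i$ is selected, then $|z_i|>2|z_j|$. The signs are preserved, and the new $\ell^1$ norm is $|z_i|/2$.
- If both are selected, each entry changes sign or vanishes, and the $\ell^1$ norm is halved.

In both cases $z_1z_2\le0$ persists. Every small initial state with $z_1z_2<0$ therefore converges to $0$, which is a strict local maximum of $f$. If $z_1^0/z_2^0$ is irrational, neither entry ever vanishes, so both clients participate infinitely often. Thus Lemma 1 and recurrent participation do not imply saddle avoidance.

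## 6. Conclusion

FedBack is guaranteed to approach stationarity on smooth nonconvex problems exactly when $\rho>2r$. With a suitable tuning, its complexity is optimal among deterministic incremental methods. For analytic coercive losses and almost every initial state, it converges to a second-order stationary point, because its controller produces too few schedules to hold a set of positive measure at a saddle.

Two questions remain open. The second-order result is asymptotic and gives no escape time. Also, standard initial states form a null subset of $\mathbb R^{Nd}$, so we cover them only after an arbitrarily small random perturbation of the initial multipliers or of the local solves. We do not know whether a random common initial model is enough.

## Appendix A. Supporting Lemmas

### A.1 Proof of Lemma 1

Let $y_i=\nabla\psi_i(z_i)$. Then $z_i=\nabla h_i(y_i)$, $g_i(z)=y_i-\omega$ and $\psi_i(z_i)=\langle z_i,y_i\rangle-h_i(y_i)$. Substitution gives
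$$V(z)-f(\omega)=\frac\rho N\sum_i\Big(h_i(\omega)-h_i(y_i)-\langle\nabla h_i(y_i),\omega-y_i\rangle\Big),$$
$$\nabla f(\omega)=\frac\rho N\sum_i\big(\nabla h_i(y_i)-\nabla h_i(\omega)\big).$$
Each $h_i$ is convex with a $\frac32$-Lipschitz gradient, which proves (4.1).

Now consider a participating client, drop the indices, and write $e=\xi/\rho$. By (3.2), $\omega=\nabla\psi(z+2q-e)-q$. Therefore
$$
\begin{aligned}
\psi(z+q)-\psi(z)-\langle\omega,q\rangle
&=\int_0^1\langle\nabla\psi(z+tq)-\nabla\psi(z+2q),q\rangle\,dt\\
&\quad+\langle\nabla\psi(z+2q)-\nabla\psi(z+2q-e),q\rangle+|q|^2\\
&\le-\frac{3|q|^2}{2(1+r/\rho)}+2|e||q|+|q|^2\\
&=-c|q|^2+2|e||q| .
\end{aligned}
$$
By Assumption 2 and Young's inequality,
$$2|e||q|\le\frac c4|q|^2+\frac{2\varepsilon_k}\rho|q|\le\frac c2|q|^2+\frac{4\varepsilon_k^2}{c\rho^2}.$$
The concave term $-\frac\rho2|\omega|^2$ of $V$ lies below its tangent at $\omega^k$. Summing over the participating clients thus gives
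$$V(z^{k+1})-V(z^k)\le-\frac{c\rho}{2N}\sum_i|q_i^k|^2+\frac{4\varepsilon_k^2}{c\rho}.$$
Furthermore $s_i^k\le\frac{17}{16}|q_i^k|+\varepsilon_k/\rho$, so $(s_i^k)^2\le2|q_i^k|^2+3\varepsilon_k^2/\rho^2$. Since $16/c^2+3\le17/c^2$, this proves (4.2).

Finally, if $i\in I^t$, then (3.2) gives $g_i(z^t)=\nabla\psi(z)-\nabla\psi(z+2q-e)+q$. Its norm is at most $5|q|+2|e|\le5s_i^t$. If $t$ is the first participation at or after $k$, then $z_i^t=z_i^k$. Hence $g_i(z^k)-g_i(z^t)=\omega^t-\omega^k$, and $|\omega^{j+1}-\omega^j|\le\bar s^j$ proves (4.3). ∎

### A.2 Proof of Lemma 2

We have $K|b_i^k|\le s_i^k+\bar s^k$ and $(\bar s^k)^2\le D_k$. By (4.4),
$$\sum_i\sum_k(b_i^k)^2\le\frac{4NE}{\rho^2K^2}. \tag{A.1}$$
Fix a client $i$ and drop its index from $u$, $b$ and $S$. From (3.1) and $L_i^k\in[0,1]$,
$$u^{k+1}=u^k+S^k-p_i-b^k,\qquad u^k\le0\Rightarrow S^k=1,\qquad u^k>1/\alpha\Rightarrow S^k=0. \tag{A.2}$$

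*Irregular rounds.* Let $w^k=\operatorname{dist}(u^k,J_i)$. Treating the cases $u^k\le1/\alpha$ and $u^k>1/\alpha$ separately gives
$$u^{k+1}-1-1/\alpha\le w^k-p_i+|b^k| .$$
If $p_i\le\frac12$, the cases $u^k>0$ and $u^k\le0$ likewise give
$$-1-u^{k+1}\le w^k-(1-p_i)+|b^k|\le w^k-p_i+|b^k| .$$
Hence $w^{k+1}\le\max\{0,\,w^k-p_i+|b^k|\}$. Since $|b|\le p_i/2+b^2/(2p_i)$, it follows that
$$\frac{p_i}2\,\mathbf 1\{w^{k+1}>0\}\le w^k-w^{k+1}+\frac{(b^k)^2}{2p_i}.$$
Summing shows that at most $2w^0/p_i+\sum_k(b^k)^2/p_i^2$ indices $k\ge1$ have $w^k>0$. In addition, at most $4\sum_k(b^k)^2/p_i^2$ indices have $|b^k|>p_i/2$.

By (A.1), the number of irregular rounds is finite. If $|\delta_i^0-a_i^0|\le K$, then $w^0=0$. Summing over the clients then gives the bound $B$.

*Regular rounds.* Suppose that the client is idle in $n$ consecutive regular rounds. By (A.2), $u$ starts at no more than $2/\alpha$, decreases by at least $p_i/2$ per round, and is positive in the last of these rounds. Thus $n<1+4/(\alpha p_i)\le\tau_i$.

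The upper bound on participations is trivial if $p_i>\frac12$. Otherwise, sum (A.2) over the first $n-1$ of the $n$ rounds and add one for the last round. The number of participations is at most
$$(2+1/\alpha)+\tfrac32p_in+1\le2p_in+4/\alpha .$$
∎

### A.3 Proof of Lemma 5

Let $\beta=1-\alpha$. Choose $m\ge1$ with $1+3m/\alpha\le e^{\gamma m}$. Then choose $\eta_0\in(0,\frac12]$ such that $2\eta_0$ is smaller than $\alpha/\beta$ and smaller than every nonzero number of the form
$$\Big|\sum_{j<m}c_j\beta^j\Big|,\qquad c_j\in\{-1,0,1\}. \tag{A.3}$$
There are finitely many such numbers. In Steps 1 and 2, words are $\eta_0$-admissible from one fixed state in $\mathbb R\times[0,1]$.

*Step 1: different words of equal length end in different states.* Suppose that $S\ne\tilde S$ end in the same state. Let $t$ be the last position at which they differ, say $S^t=1$ and $\tilde S^t=0$. For a fixed letter, the map (4.5) is injective. The two states therefore agree at time $t+1$:
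$$\beta L^t+\alpha=\beta\tilde L^t,\qquad x^t+L^t=\tilde x^t+\tilde L^t .$$
Hence $x^t-\tilde x^t=\alpha/\beta$. Admissibility gives $x^t-\tilde x^t\le2\eta_0$, a contradiction.

*Step 2: few words branch.* Let $u^k=x^k+L^k/\alpha$. Then $u^{k+1}=u^k+S^k-p_i$, so $u^k\in u^0-kp_i+\mathbb Z$.

A word of length $k<m$ has two admissible extensions only if $|x^k|\le\eta_0$. In that case $u^k\in[-\eta_0,\eta_0+1/\alpha]$, which leaves at most $2+1/\alpha\le3/\alpha$ values of $u^k$. If two such words have the same value of $u^k$, then
$$x^k-\tilde x^k=\frac{\tilde L^k-L^k}\alpha=\sum_{t<k}\beta^{k-1-t}(\tilde S^t-S^t).$$
The modulus of this number has the form (A.3) and is at most $2\eta_0$, so it is zero. The states then agree, and the words agree by Step 1.

The number of admissible words thus grows by at most $3/\alpha$ at each of the first $m$ steps. For each length up to $m$, it is at most $1+3m/\alpha\le e^{\gamma m}$.

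*Step 3: all lengths and all initial states.* Step 2 applies to every state in $\mathbb R\times[0,1]$, and this set is invariant. Cutting words into blocks of length $m$ shows that at most $e^{\gamma(n+m)}$ words of length $n$ are $\eta_0$-admissible from a given state.

Along a fixed word, changing the initial state by $(\Delta x,\Delta L)$ changes every $x^k$ by at most $|\Delta x|+|\Delta L|/\alpha$. Take a finite $(\eta_0/2)$-net of $[-X,X]\times[0,1]$ in this norm. A word that is $(\eta_0/2)$-admissible from a point of the rectangle is $\eta_0$-admissible from a point of the net. The lemma follows with $\eta=\eta_0/2$. ∎

### A.4 Proof of Lemma 6

We construct an invariant cone from an indefinite quadratic form, a classical device in hyperbolic dynamics (Lewowicz, 1980). Lee et al. (2019) similarly use the decrease of the Hessian form to prove instability for cyclic coordinate descent.

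*Step 1: linearization.* The Jacobian $A_I$ of $\mathcal T_I(\cdot,0)$ at $z^*$ is the exact round (4.6) for the quadratic losses $\frac12\langle\theta,\nabla^2f_i(\omega^*)\theta\rangle$. These have $r$-Lipschitz gradients, so Lemma 1 applies to them.

Let $M_i=\mathrm{Id}-\nabla^2f_i(\omega^*)/\rho$ and $\bar y=\frac1N\sum_iy_i$. For the quadratic losses, $g(y)=Gy$ and $V(y)=\frac\rho{2N}Q(y)$, where
$$(Gy)_i=M_i^{-1}y_i-\bar y,\qquad Q(y)=\langle y,Gy\rangle .$$
The matrix $G$ is symmetric. Since $\omega^*$ is a strict saddle, $\frac1N\sum_iM_i$ has a unit eigenvector $w$ with eigenvalue $\mu>1$. For $y_i=M_iw$ we obtain $Q(y)=N(\mu-\mu^2)<0$. Let $v=y/|y|$.

*Step 2: a cone for the linear system.* Let $A=A_{I^{\tau-1}}\cdots A_{I^0}$, where every client appears in one of the sets. For a vector $y$, put $y^0=y$, $y^{j+1}=A_{I^j}y^j$ and $\sigma^2=\sum_{j<\tau}|y^{j+1}-y^j|^2$. By (4.2), (4.3) and the Cauchy–Schwarz inequality,
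$$Q(Ay)\le Q(y)-\frac c2\sigma^2,\qquad|Gy|\le C_1\sigma,\qquad|Ay-y|\le\sqrt\tau\,\sigma,$$
where $C_1$ depends only on $N$ and $\tau$. Let $\nu$ be the smallest modulus of a nonzero eigenvalue of $G$. Then
$$|Q(y)|\le|Gy|^2/\nu\le C_0\sigma^2,\qquad C_0:=C_1^2/\nu .$$

Set $Q_\kappa(y)=Q(y)+\kappa|y|^2$. Choose $\kappa>0$ so small that $Q_\kappa(v)<0$ and $2\sqrt{\kappa C_0\tau}+\kappa\tau\le c/4$. If $Q_\kappa(y)\le0$, then $\kappa|y|^2\le C_0\sigma^2$, and therefore
$$Q_\kappa(Ay)-Q_\kappa(y)\le-\frac c2\sigma^2+\kappa\big(2\sqrt\tau\,\sigma|y|+\tau\sigma^2\big)\le-\frac c4\sigma^2\le-\frac{c\kappa}{4C_0}|y|^2. \tag{A.4}$$

*Step 3: the nonlinear system.* Now let $y^k=z^k-\tilde z^k$. In one round, $y^k$ is multiplied by the average of $D_z\mathcal T_{I^k}(\cdot,\xi^k)$ over the segment between the two states. As $\eta\to0$, this average tends to $A_{I^k}$, uniformly over the allowed states and residuals.

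There are finitely many products $A$. For small $\eta$, (A.4) therefore holds for the nonlinear difference with the constant $c_1=c\kappa/(8C_0)$. Since $Q_\kappa(y)\ge-\|G\|\,|y|^2$, we get
$$Q_\kappa(y^k)\le0\quad\Longrightarrow\quad Q_\kappa(y^{k+\tau})\le Q_\kappa(y^k)-c_1|y^k|^2\le\Big(1+\frac{c_1}{\|G\|}\Big)Q_\kappa(y^k).$$
If $y^0$ is parallel to $v$, induction and $|y^n|\le2\eta$ give
$$\Big(1+\frac{c_1}{\|G\|}\Big)^{n/\tau}|Q_\kappa(v)|\,|y^0|^2\le-Q_\kappa(y^n)\le4\eta^2\|G\| .$$
This is the claim, with $\gamma=\log(1+c_1/\|G\|)/(2\tau)$. ∎

### A.5 Proof of Lemma 7

For $I=\emptyset$ the map is the identity, so let $I\ne\emptyset$. The map $\mathcal T_I(\cdot,0)$ is analytic. It suffices to find one point at which its Jacobian is invertible. The Jacobian determinant then vanishes only on a null set. The complement is covered by countably many open sets on which the map is a diffeomorphism onto its image, and the claim follows.

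We first show that each $f_i$ has a point with positive definite Hessian. By coercivity, there is $R>0$ such that $f_i>f_i(0)+1$ on the sphere of radius $R$. By Sard's theorem, $\nabla f_i$ has a regular value $b$ with $|b|<1/R$. The function $f_i-\langle b,\cdot\rangle$ attains its minimum over the ball at an interior point $\theta_i$. There $B_i:=\nabla^2f_i(\theta_i)/\rho$ is positive semidefinite and invertible, hence positive definite.

The map $z\mapsto(2\omega-z_i)_i$ is an involution. We can therefore choose $z$ with $\Phi_i(2\omega-z_i)=\theta_i$ for all $i$. Let $y$ lie in the kernel of the Jacobian at this $z$. Then $y_i=0$ for $i\notin I$. For $i\in I$,
$$y_i-\bar y+(\mathrm{Id}+B_i)^{-1}(2\bar y-y_i)=0,\qquad\text{that is,}\qquad y_i=\bar y-B_i^{-1}\bar y .$$
Consequently,
$$N|\bar y|^2=\sum_{i\in I}\langle y_i,\bar y\rangle=|I|\,|\bar y|^2-\sum_{i\in I}\langle\bar y,B_i^{-1}\bar y\rangle .$$
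Since $|I|\le N$ and each $B_i^{-1}$ is positive definite, $\bar y=0$. Hence $y=0$, and the Jacobian is invertible. ∎
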